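\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Hi}{\mathcal{H}_\infty}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bd}{blockdiag}

\begin{document}

\title{A Minimum-Cut Condition for Near-Centralized $\Ht$ and $\Hi$ Performance of Linear Time-Invariant Distributed Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many scalar signals the nodes of a linear time-invariant distributed filter must exchange to come arbitrarily close to centralized $\Ht$ and $\Hi$ performance. The plant is a jointly detectable continuous-time linear system of order $n$, the channels are noiseless, and the gains are unrestricted. Let $m$ be the number of independent outputs to be estimated, plus the largest geometric multiplicity of a mode that is undetectable from these outputs. If at least $m$ scalar channels enter every nonempty proper set of nodes, then every tolerance that can be met with unrestricted communication can be met on the network. If some cut is smaller, this fails for suitable sensors and disturbances. In the $\Ht$ case, this converse assumes that the estimated output has no unobservable mode on the imaginary axis. The local filters have order $2n-m$. For generic plants they can be chosen as consensus observers of order $n$ that transmit only linear combinations of their output estimates.
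\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} a large system is observed by a sensor network, the nodes have to communicate in order to estimate it well. In most distributed filters each node sends its whole state estimate to each neighbor. The traffic on a link then grows with the order $n$ of the plant, even if only a few outputs are of interest. This paper asks how much of that traffic is needed.

One line of earlier work concerns convergence of the estimates. Distributed observers were constructed under joint detectability or observability in \cite{PM,WM,Han}, and distributed functional observers in \cite{MS}. Rank-deficient coupling was analyzed by Lee and Shim \cite{LS}. Consensus among agents that receive only linear functions of their neighbors' states was studied in \cite{Zhu}.

A second line concerns performance. Jiao, Trentelman and Camlibel \cite[Theorems 10 and 13]{JTC} gave sufficient conditions for a consensus filter on a strongly connected graph to meet a prescribed $\Ht$ or $\Hi$ tolerance. Their coupling gains have rank $n$. Strong coupling was applied to Kalman--Bucy filtering in \cite{KSW}. Battilotti et al.\ \cite{Bat} proved that the local error covariances tend to the centralized one as the consensus gain grows, and \cite{PAS} extends this to time-varying plants. These filters also exchange full state estimates. In discrete time, Yan et al.\ decomposed the Kalman filter into local filters and reduced the message size to the minimum of $n$ and the number of measurements \cite{Yan1}, and to the rank of the observer gain \cite{Yan2}. There the average of the local estimates equals the centralized estimate.

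We take up the problems of \cite{JTC} on a network in which each channel carries one scalar. Let $z=Hx\in\R^p$ be the output to be estimated, with $\rank H=p$, let $A$ be the state matrix, and put
\begin{equation}\label{m}
m:=p+\mu,\qquad \mu:=\max_{\operatorname{Re}\lambda\ge0}\dim\ker\begin{pmatrix}\lambda I-A\\H\end{pmatrix}.
\end{equation}
Thus $m=p$ when $(H,A)$ is detectable. For jointly detectable plants and linear time-invariant (LTI) filters with unrestricted gains, we prove the following.
\begin{enumerate}
\item If every cut contains at least $m$ channels, the $\Ht$ and $\Hi$ problems are solvable exactly for the tolerances above the centralized thresholds (Theorem~\ref{thm:main}). Local filters of order $2n-m$ suffice. The disturbances may be correlated and the measurement noise may be singular.
\item For generic $(A,H)$, order $n$ suffices (Theorem~\ref{thm:n}). For such plants the filter class of \cite{JTC} reaches every feasible tolerance with coupling gains of rank $p$ (Corollary~\ref{cor}). A scalar output $z$ with $(H,A)$ observable needs one scalar per link, whatever the value of $n$.
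\item For every $(A,H)$ and every network with a cut smaller than $m$, there are sensors and disturbances for which the centralized $\Hi$ threshold cannot be approached. The same holds for $\Ht$ if $(H,A)$ has no unobservable eigenvalue on the imaginary axis (Theorem~\ref{thm:iff}). For each plant with a nonsingular, stable Kalman filter we also bound from below the $\Ht$ loss caused by a small cut (Theorem~\ref{thm:gap}).
\end{enumerate}

Recovering centralized performance by strong coupling is an idea of \cite{KSW,Bat}. Our contribution is the communication requirement and the designs that meet it. Cut conditions for decentralized stabilization appear in \cite{PS}, and our generic choice of channel coefficients follows algebraic network coding \cite{KM}. Here, however, every node needs a sum of contributions from all nodes. For exact computation of sums, cut conditions are not sufficient in general \cite{RDS}; see \cite{ZS} for recent bounds when all nodes want the sum. The cut condition suffices in our problem because the sum need only be approximated, which can be done by feedback around the cycles of the network.

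Section~\ref{sec:pre} collects the known results that we use, and Section~\ref{sec:prob} states the problems. Section~\ref{sec:design} contains the designs and the lower bounds. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\subsection*{Notation}
We write $\mathbf 1_N$ for the all-ones vector, $\otimes$ for the Kronecker product, and $\col(\cdot)$ and $\bd(\cdot)$ for block column and block diagonal matrices. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. A rational matrix is stable if it is proper and has no poles in the closed right half-plane. Its $\Ht$ and $\Hi$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A property is generic if it holds outside the zero set of a nonzero polynomial.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphs and Matrices}
A \emph{network} $\G$ is a directed multigraph without loops on $\mathcal V=\{1,\dots,N\}$, where $N\ge2$. Its arcs are called \emph{channels}. Let $c(X)$ be the number of channels from $\mathcal V\setminus X$ to $X$. The minimum cut is
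\[
\nu(\G):=\min\{c(X):\emptyset\ne X\subsetneq\mathcal V\}.
\]
An arborescence is a spanning tree whose arcs point away from its root.

\begin{lem}[Edmonds \cite{Edm}]\label{lem:edm}
If $\nu(\G)\ge k$, then every node is the root of $k$ arc-disjoint arborescences.
\end{lem}

\begin{lem}[Fisher and Fuller \cite{FF}]\label{lem:ff}
If all leading principal minors of a real square matrix $B$ are nonzero, there is a real diagonal $Z$ such that all eigenvalues of $ZB$ have positive real part.
\end{lem}

The Laplacian $L$ of a strongly connected weighted directed graph has $N-1$ eigenvalues with positive real part. It also has a positive left null vector $\theta$, which we normalize by $\theta\mathbf 1_N=1$.

\subsection{Detectability and Observability Indices}
The next fact underlies the classical reduced-order observer.

\begin{lem}\label{lem:U}
If $S$ has full row rank and $(S,A)$ is detectable, there is a $U$ such that $SU=I$ and the restriction of $(I-US)A$ to $\ker S$ is Hurwitz.
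\end{lem}
\begin{IEEEproof}
Take coordinates with $S=(I\ \ 0)$. By the Hautus test, $(A_{12},A_{22})$ is detectable. Choose $V$ with $A_{22}-VA_{12}$ Hurwitz and put $U=\col(I,V)$.
\end{IEEEproof}

For $S\in\R^{k\times n}$ of full row rank, call $(S,A)$ \emph{balanced} if
\[
\rank\col(S,SA,\dots,SA^{l-1})=\min\{lk,n\},\qquad l=1,\dots,n.
\]
Writing $n=\ell k+h$ with $0\le h<k$, this says that the pair is observable, with $h$ observability indices equal to $\ell+1$ and $k-h$ equal to $\ell$. The property is generic in $(S,A)$. It always holds for $S=I_n$, and for $k=1$ it is just observability.

By the dual of Brunovsk\'y's theorem \cite{Bru}, an observable pair with $S$ of full row rank admits invertible $P,Q$ and a matrix $V$ such that
\begin{equation}\label{bru}
P(A-VS)P^{-1}=A_0,\qquad QSP^{-1}=S_0 .
\end{equation}
Here $A_0$ is block diagonal with upper shift matrices whose sizes are the observability indices, and $S_0$ selects the first coordinate of each block.

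\subsection{$\Ht$ and $\Hi$ Performance}
We use the Lyapunov and bounded real characterizations, see \cite{ZDG} or \cite[Lemmas 2 and 3]{JTC}.

\begin{lem}\label{lem:norm}
Let $T(s)=C(sI-A)^{-1}B$ and $\gamma>0$.
\begin{enumerate}
\item $A$ is Hurwitz and $\|T\|_2^2<\gamma$ if and only if some $P>0$ satisfies $A^\top P+PA+C^\top C<0$ and $\tr(B^\top PB)<\gamma$.
\item $A$ is Hurwitz and $\|T\|_\infty<\gamma$ if and only if some $P>0$ satisfies $A^\top P+PA+\gamma^{-2}PBB^\top P+C^\top C<0$.
\end{enumerate}
\end{lem}

\section{Problem Formulation}\label{sec:prob}
The plant is
\[
\dot x=Ax+Ed,\qquad y_i=C_ix+D_id\quad(i\in\mathcal V),\qquad z=Hx,
\]
with $x\in\R^n$ and $y=\col(y_i)\in\R^r$. Put $C=\col(C_i)$ and $D=\col(D_i)$. We assume throughout that $(C,A)$ is detectable. We also take $H$ of full row rank $p\ge1$. For $H\neq0$ this is no restriction, since the costs below depend on $H$ only through $H^\top H$.

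The filters considered in \cite{JTC} have the form
\begin{equation}\label{jtc}
\dot w_i=Aw_i+G_i(y_i-C_iw_i)+F_i\sum_{j=1}^N a_{ij}(w_j-w_i),\qquad \zeta_i=Hw_i,
\end{equation}
where the $a_{ij}$ are the given weights of a strongly connected graph. Our lower bounds hold for a larger class.

\begin{defn}
A \emph{distributed filter on $\G$} consists of one finite-dimensional LTI system per node. The inputs of node $i$ are $y_i$ and one real signal per incoming channel. Its outputs are $w_i\in\R^n$ and one real signal per outgoing channel. The interconnection has no algebraic loop. The filter is \emph{convergent} if, for $d=0$ and all initial states of plant and filter, $x(t)-w_i(t)\to0$ for every $i$.
\end{defn}

Let $T_i$ be the transfer matrix from $d$ to $z-Hw_i$, and let $T=\col(T_i)$.

\begin{prob}\label{p1}
Given $\gamma>0$, find a convergent distributed filter on $\G$ with $\|T\|_2^2<\gamma$.
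\end{prob}
\begin{prob}\label{p2}
Given $\gamma>0$, find a convergent distributed filter on $\G$ with $\|T\|_\infty<\gamma$.
\end{prob}

Restricted to the class \eqref{jtc}, these are the two problems of \cite{JTC}.

Let $\mathcal K$ be the set of gains $K=(K_1\ \cdots\ K_N)$ for which $A_K:=A-KC$ is Hurwitz. The error of the centralized observer with gain $K$ obeys
\begin{equation}\label{cen}
\dot\varepsilon=A_K\varepsilon+(E-KD)d .
\end{equation}
Put $T_K(s):=H(sI-A_K)^{-1}(E-KD)$ and
\[
J_c:=\inf_{K\in\mathcal K}\|T_K\|_2^2,\qquad \gamma_c:=\inf_{K\in\mathcal K}\|T_K\|_\infty .
\]
With $P$ and $PK$ as unknowns, Lemma~\ref{lem:norm} turns the computation of these numbers into semidefinite programs that do not involve the network.

\section{$\Ht$ and $\Hi$ Distributed Filter Design over Scalar Channels}\label{sec:design}
We first identify the tolerances that no network can reach. Consider a convergent filter. Let $W_i$ be its transfer matrix from $y$ to $w_i$, and let $\Delta_i:=(I-W_iC)(sI-A)^{-1}$. Convergence for $x(0)=0$ and arbitrary filter states shows that $W_i$ is stable. The matrix $\Delta_i$ describes the response of $x-w_i$ to $x(0)$, so it is stable as well. Moreover,
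\begin{equation}\label{id}
\Delta_i(s)(sI-A)+W_i(s)C=I,\qquad T_i=H(\Delta_iE-W_iD).
\end{equation}
The next lemma rests on the dual of the classical fact that dynamic state feedback does not outperform static state feedback \cite{KPR}. We include a proof that covers singular problems.

\begin{lem}\label{lem:low}
Every convergent distributed filter, on any network, satisfies $\|T\|_2^2\ge NJ_c$ and $\|T\|_\infty\ge\sqrt N\gamma_c$.
\end{lem}
\begin{IEEEproof}
Let $\|\cdot\|$ be either norm. The averages $(\Delta,W,\bar T)$ of the triples $(\Delta_i,W_i,T_i)$ are stable and satisfy \eqref{id}, and $\|T\|\ge\sqrt N\|\bar T\|$. It suffices to show that every stable triple satisfying \eqref{id} has $\|\bar T\|\ge\inf_{\mathcal K}\|T_K\|$.

Fix $K^0\in\mathcal K$ and let $\Delta^0=(sI-A_{K^0})^{-1}$. With $f=1/(1+\epsilon s)$, the triple
\[
f\,(\Delta,W,\bar T)+(1-f)\,(\Delta^0,\Delta^0K^0,T_{K^0})
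\]
is stable, strictly proper and satisfies \eqref{id}. Its last entry has norm at most $\|\bar T\|+\|(1-f)T_{K^0}\|$, which tends to $\|\bar T\|$ as $\epsilon\downarrow0$. We may therefore assume that the triple is strictly proper.

Take a minimal realization $(\Delta\ \ W)=C_f(sI-A_f)^{-1}(\Gamma\ \ B_f)$. Then $A_f$ is Hurwitz. Observability and \eqref{id} give
\[
C_f\Gamma=I,\qquad \Gamma A=A_f\Gamma+B_fC,
\]
and $\bar T$ is realized by $(A_f,B,HC_f)$ with $B=\Gamma E-B_fD$. Let $\gamma$ exceed $\|\bar T\|_2^2$, respectively $\|\bar T\|_\infty$, and let $P$ be given by Lemma~\ref{lem:norm}. Put $P_0=\Gamma^\top P\Gamma>0$ and $K=P_0^{-1}\Gamma^\top PB_f$. Then
\[
P_0A_K=\Gamma^\top PA_f\Gamma,\qquad P_0(E-KD)=\Gamma^\top PB .
\]
Congruence with $\Gamma$ turns the matrix inequality for $P$ into the same inequality for $P_0$ and $(A_K,E-KD,H)$. The trace bound carries over because $P\Gamma P_0^{-1}\Gamma^\top P\le P$. Hence $K\in\mathcal K$ and $T_K$ meets the tolerance $\gamma$.
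\end{IEEEproof}

\subsection{Consensus over Scalar Channels}
Assign vectors $f_\alpha,g_\alpha\in\R^k$ to each channel $\alpha$, and define $\Lambda\in\R^{Nk\times Nk}$ by
\[
(\Lambda\phi)_i=\sum_{\alpha:\,j\to i}f_\alpha g_\alpha^\top(\phi_i-\phi_j),\qquad \phi=\col(\phi_1,\dots,\phi_N),
\]
where the sum is over all channels entering $i$. We call $\Lambda$ a \emph{$k$-coupling}. Node $i$ can evaluate $(\Lambda\phi)_i$ if each such channel carries the scalar $g_\alpha^\top\phi_j$. The set of $k$-couplings is closed under left multiplication by block diagonal matrices and under similarity by $I_N\otimes P$.

Every $k$-coupling annihilates $\mathbf 1_N\otimes I_k$. We call it \emph{stable} if it has $(N-1)k$ eigenvalues with positive real part. In that case zero is a semisimple eigenvalue and $\ker\Lambda=\im(\mathbf 1_N\otimes I_k)$. Hence there is a unique $M=(M_1\ \cdots\ M_N)$ with $k\times k$ blocks such that
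\[
M\Lambda=0,\qquad \textstyle\sum_iM_i=I_k,
\]
and $\im\Lambda=\ker M$. We call the $M_i$ the \emph{weights} of $\Lambda$. Every node can influence every component of the consensus value precisely when all weights are invertible.

\begin{lem}\label{lem:net}
If $\nu(\G)\ge k$, there is a stable $k$-coupling whose weights are diagonal and invertible.
\end{lem}
\begin{IEEEproof}
For $\emptyset\ne X\subsetneq\mathcal V$, let $\Lambda[X]$ be the principal block submatrix indexed by $X$. Choose a root outside $X$ and $k$ arborescences as in Lemma~\ref{lem:edm}. On the $l$th arborescence let $f_\alpha=g_\alpha$ be the $l$th unit vector, and let $f_\alpha=0$ on unused channels. Then $\Lambda[X]$ splits into $k$ matrices, each unit triangular when the nodes are ordered by depth in its arborescence. Thus $\det\Lambda[X]$ is a nonzero polynomial in the $f_\alpha,g_\alpha$. Fix vectors for which all these determinants are nonzero.

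Now $\rank\Lambda=(N-1)k$. Let the rows of $Y=(Y_1\ \cdots\ Y_N)$ be a basis of its left kernel. If $v^\top Y_i=0$, the other blocks of $v^\top Y$ annihilate $\Lambda[\mathcal V\setminus\{i\}]$, so $v^\top Y=0$ and $v=0$. Every $Y_i$ is therefore invertible. The coupling $\Lambda':=\bd(Y_i)\Lambda$ satisfies $(\mathbf 1_N^\top\otimes I_k)\Lambda'=0$, and all $\Lambda'[X]$ are invertible.

Block Gaussian elimination of $B:=\Lambda'[\{1,\dots,N-1\}]$ thus has invertible pivots $\Sigma_1,\dots,\Sigma_{N-1}$. Replacing $Y$ by $PY$ replaces them by $P\Sigma_i$. For generic $P$, all leading principal minors of all $P\Sigma_i$ are nonzero, and then so are those of $B$. After this replacement, Lemma~\ref{lem:ff} gives invertible diagonal $Z_1,\dots,Z_{N-1}$ such that $\bd(Z_1,\dots,Z_{N-1})B$ has its spectrum in the open right half-plane.

Put $Z_N=\epsilon I_k$. For $\epsilon=0$ the coupling $\bd(Z_1,\dots,Z_N)\Lambda'$ is block triangular and stable, so it is stable for small $\epsilon>0$. Its weights are $(\sum_jZ_j^{-1})^{-1}Z_i^{-1}$.
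\end{IEEEproof}

The next lemma is a standard singular perturbation argument, compare \cite{LS}.

\begin{lem}\label{lem:hg}
Let $\Lambda$ be a stable $k$-coupling with weights $M_i$, and consider
\[
\dot\chi=\mathcal A\chi+\mathcal Ed-\mathcal Uu,\qquad \phi=\mathcal S\chi,\qquad \mathcal S\mathcal U=I_{Nk}.
\]
The constraints
\begin{equation}\label{red}
\phi_1=\dots=\phi_N,\qquad \textstyle\sum_iM_iu_i=0
\end{equation}
determine $u$ and define a linear system with input $d$, called the reduced system. Suppose it is internally stable. Then the feedback $u=\kappa\Lambda\phi$ is internally stabilizing for all large $\kappa$. As $\kappa\to\infty$, the transfer matrix from $d$ to $\chi$ tends to that of the reduced system in $\Ht$ and in $\Hi$.
\end{lem}
\begin{IEEEproof}
On $\im\mathcal U\oplus\ker\mathcal S$ the matrix $\mathcal B=\mathcal U\Lambda\mathcal S$ acts as $\bd(\Lambda,0)$. So the state space is the direct sum of $\ker\mathcal B=\{\chi:\phi_1=\dots=\phi_N\}$ and $\im\mathcal B=\mathcal U\ker M$. In these coordinates the closed loop is
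\begin{align*}
\dot\chi_1&=\mathcal A_{11}\chi_1+\mathcal A_{12}\chi_2+\mathcal E_1d,\\
\dot\chi_2&=\mathcal A_{21}\chi_1+(\mathcal A_{22}-\kappa\mathcal B_2)\chi_2+\mathcal E_2d,
\end{align*}
with $-\mathcal B_2$ Hurwitz. Under \eqref{red}, $u$ acts only on the second equation and is determined by $\chi_2\equiv0$. The reduced system is thus $\dot\chi_1=\mathcal A_{11}\chi_1+\mathcal E_1d$.

A Lyapunov function for $-\mathcal B_2$ gives $\|e^{(\mathcal A_{22}-\kappa\mathcal B_2)t}\|\le c_1e^{-c_2\kappa t}$ for large $\kappa$, with $c_1,c_2>0$ independent of $\kappa$. Hence $\Phi_\kappa=(sI-\mathcal A_{22}+\kappa\mathcal B_2)^{-1}$ tends to zero in both norms. By the small gain theorem, the closed loop is internally stable for large $\kappa$, and the map $d\mapsto\chi_1$ stays bounded in $\Hi$. The map from $d$ to $\chi_2=\Phi_\kappa(\mathcal A_{21}\chi_1+\mathcal E_2d)$ therefore tends to zero in both norms. So does its contribution $(sI-\mathcal A_{11})^{-1}\mathcal A_{12}\chi_2$ to $\chi_1$.
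\end{IEEEproof}

In all designs below, node $i$ uses the network only through the signal
\begin{equation}\label{u}
u_i=\kappa\sum_{\alpha:\,j\to i}f_\alpha g_\alpha^\top S(w_j-w_i)
\end{equation}
for some matrix $S$. In terms of the errors $e_i:=x-w_i$, this is $u=\kappa\Lambda\phi$ with $\phi_i=Se_i$.

\subsection{Design for Arbitrary Plants}
The nodes will agree only on $Sw_i$. The part of a measurement correction that cannot be passed on at once is stored in a local variable $\xi_i\in\ker S$.

\begin{thm}\label{thm:main}
Let $(C,A)$ be detectable and $\nu(\G)\ge m$, with $m$ as in \eqref{m}. Then Problem~\ref{p1} is solvable if and only if $\gamma>NJ_c$, and Problem~\ref{p2} is solvable if and only if $\gamma>\sqrt N\gamma_c$. A solution of order $2n-m$ per node is obtained as follows.
\begin{enumerate}
\item Choose $K\in\mathcal K$ with $N\|T_K\|_2^2<\gamma$, respectively $\sqrt N\|T_K\|_\infty<\gamma$.
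\item Append $\mu$ rows to $H$ to get $S\in\R^{m\times n}$ of full row rank with $(S,A)$ detectable.
\item Apply Lemma~\ref{lem:U} to $(S,A)$ and to $(S,A_K)$, obtaining $U$ and $\hat U$.
\item Choose a stable $m$-coupling with invertible weights $M_i$.
\item With $u_i$ as in \eqref{u}, let node $i$ have states $w_i\in\R^n$, $\xi_i\in\ker S$ and dynamics
\begin{equation}\label{fA}
\begin{aligned}
\dot w_i&=Aw_i+Uv_i, & v_i&=M_i^{-1}Sb_i+u_i,\\
\dot\xi_i&=(I-\hat US)b_i+(\hat U-U)M_iv_i,\quad & b_i&=A_K\xi_i+K_i(y_i-C_iw_i).
\end{aligned}
\end{equation}
\item Take $\kappa$ sufficiently large.
\end{enumerate}
Moreover, each $T_i$ tends to $T_K$ in both norms as $\kappa\to\infty$.
\end{thm}
\begin{IEEEproof}
Necessity is Lemma~\ref{lem:low}. For step 2, consider the subspaces $\ker(\lambda I-A)\cap\ker H$ with $\operatorname{Re}\lambda\ge0$. Only finitely many are nonzero, and each has dimension at most $\mu\le n-p$. A generic real $\mu\times n$ matrix is injective on all of them and completes $H$ to full row rank. Step 4 is possible by Lemma~\ref{lem:net}. Since $SU=S\hat U=I$, the right-hand side of the equation for $\xi_i$ lies in $\ker S$.

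The errors satisfy $\dot e_i=Ae_i+Ed-Uv_i$, and $b_i=A_K\xi_i+K_i(C_ie_i+D_id)$. This is a system as in Lemma~\ref{lem:hg}, with $\chi=\col(e_i,\xi_i)$ and $\phi_i=Se_i$. We analyze its reduced system.

Each difference $\delta=e_i-e_j$ stays in $\ker S$. This forces $v_i-v_j=SA\delta$, and so $\dot\delta=(I-US)A\delta$. These dynamics are stable and are not driven by $d$. It remains to consider the invariant subspace on which all $e_i$ equal some $e$.

On that subspace all $v_i$ equal some $v$. Put $b=\sum_ib_i$ and $\xi=\sum_i\xi_i$. By \eqref{red}, $v=\sum_iM_iv_i=Sb$. Hence
\[
\dot e=Ae+Ed-USb,\qquad \dot\xi=(I-US)b,\qquad b=A_K\xi+K(Ce+Dd).
\]
It follows that $\varepsilon:=e-\xi$ satisfies \eqref{cen}. Since $\xi\in\ker S\subset\ker H$, we have $He=H\varepsilon$. So the reduced transfer matrix from $d$ to $He_i$ is $T_K$.

Now let $d=0$. On the invariant subspace $\varepsilon=0$ we have $e\in\ker S$, so $v=SAe$ and $\dot e=(I-US)Ae$, which is stable. Where also $e=0$, we have $v=0$ and $\dot\xi_i=(I-\hat US)A_K\xi_i$, which is stable. The reduced system is thus block triangular with Hurwitz diagonal blocks.

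By Lemma~\ref{lem:hg}, the filter is convergent for large $\kappa$, and $T\to\mathbf 1_N\otimes T_K$ in both norms. The limit has norm $\sqrt N\|T_K\|$, so the tolerance is met.
\end{IEEEproof}

\begin{rem}
If there are few measurements, $\nu(\G)\ge r$ also suffices, with order $n$; compare the message sizes in \cite{Yan1,Yan2}. Indeed, for $K\neq0$ write $K=U\,(\Xi_1\ \cdots\ \Xi_N)$ with $U$ of full column rank $k\le r$. Then $(A,U)$ is stabilizable. By the dual of Lemma~\ref{lem:U} there is an $S$ with $SU=I$ and $(I-US)A$ Hurwitz on $\ker S$. With a $k$-coupling from Lemma~\ref{lem:net}, use
\[
\dot w_i=Aw_i+U\big(M_i^{-1}\Xi_i(y_i-C_iw_i)+u_i\big).
\]
As above, the differences $e_i-e_j$ in the reduced system are stable and not driven by $d$, and the common error satisfies \eqref{cen}. For $K=0$ no communication is needed.
\end{rem}

\subsection{Design without Additional States}
To remove the states $\xi_i$, we write the centralized estimate as $\sum_i\Gamma_iw_i$. The matrices $\Gamma_i$ come from a constrained Sylvester equation.

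\begin{lem}\label{lem:syl}
Let $(S,A)$ and $(S,\hat A)$ be balanced, with $S\in\R^{k\times n}$ and $n=\ell k+h$, $0\le h<k$. There are $\Pi_1\in\R^{(k-h)\times k}$ and $\Pi_2\in\R^{k\times h}$ of full rank, and a linear map $\beta$, with the following property. Given $R\in\R^{n\times n}$ and $M\in\R^{k\times k}$, the equations
\begin{equation}\label{syl}
\Gamma A-\hat A\Gamma-VS=R,\qquad S\Gamma=MS
\end{equation}
have a solution $(\Gamma,V)$ if and only if $\Pi_1M\Pi_2=\beta(R)$. For $h=0$ this condition is void. For $R=0$ there is a solution $(\Gamma,V,M)$ with $\Gamma$ invertible.
\end{lem}
\begin{IEEEproof}
Both pairs have the same normal form \eqref{bru}, reached by $(P,Q)$ and $(\hat P,\hat Q)$, say. Replace $\Gamma,R,M$ by $\hat P\Gamma P^{-1}$, $\hat PRP^{-1}$, $\hat QMQ^{-1}$. Since $S\Gamma=MS$, both output injections can be absorbed into $V$. We may thus assume $A=\hat A=A_0$ and $S=S_0$. Then $(I,0,I)$ is a solution for $R=0$.

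The equations now split into blocks. Consider one block of $\Gamma$, of size $n_1\times n_2$, and index it and the matching block of $R$ locally. Let $\tau$ be the matching entry of $M$. The second equation says that the first row of the block is $(\tau,0,\dots,0)$. The first column of the first equation only determines a part of $V$. Its other columns read
\[
\Gamma_{a,b-1}-\Gamma_{a+1,b}=R_{ab},\qquad 1\le a\le n_1,\quad 2\le b\le n_2,
\]
with the convention $\Gamma_{n_1+1,b}=0$. These are independent recursions along the diagonals. A recursion is solvable for all data unless both of its ends are prescribed, that is, unless it runs from row $1$ to row $n_1+1$. As $n_2\le n_1+1$, this happens only for the main diagonal when $(n_1,n_2)=(\ell,\ell+1)$. There the solvability condition is $\tau=\sum_{a=1}^{\ell}R_{a,a+1}$.

So exactly one $(k-h)\times h$ submatrix of $\hat QMQ^{-1}$ is prescribed, as a linear function of $R$.
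\end{IEEEproof}

If $k$ does not divide $n$, the plant thus prescribes a part of each weight. The next lemma shows that the network can supply whatever is prescribed.

\begin{lem}\label{lem:split}
Let $(S,A)$ and $(S,A_K)$ be balanced, with $S\in\R^{k\times n}$. Let $\Lambda^0$ be a stable $k$-coupling with diagonal invertible weights $M_i^0$. Then there is a stable coupling
\begin{equation}\label{form}
\Lambda=\bd(Z_i)(I_N\otimes P)\Lambda^0(I_N\otimes P^{-1})
\end{equation}
with invertible weights $M_i$, and there are matrices $V_i$ and invertible $\Gamma_i$, such that
\begin{equation}\label{split}
\Gamma_iA-A_K\Gamma_i-V_iS=K_iC_i,\quad S\Gamma_i=M_iS,\quad \sum_i\Gamma_i=I,\quad\sum_iV_i=0 .
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\Omega$ be the set of tuples of invertible matrices that are the weights of a stable coupling of the form \eqref{form}. It is invariant under simultaneous similarity. It is also open in the affine space $\sum_iM_i=I$. Indeed, if $\Lambda$ has weights $M_i$ and $(M_i')$ is a nearby point of that space, then $\bd((M_i')^{-1}M_i)\Lambda$ is stable and has weights $M_i'$.

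Apply Lemma~\ref{lem:syl} with $\hat A=A_K$, and put $B_i=\beta(K_iC_i)$. The triple $(I,0,I)$ solves \eqref{syl} for $R=KC$, so $\sum_iB_i=\Pi_1\Pi_2$. We claim that some tuple in $\Omega$ satisfies $\Pi_1M_i\Pi_2=B_i$ for all $i$.

For $h=0$ there is nothing to prove. Otherwise choose $\Pi_3\in\R^{k\times(k-h)}$ such that $(\Pi_2\ \ \Pi_3)$ and $\Pi_1\Pi_3$ are invertible. Both conditions are generic, and we may normalize so that $\Pi_1\Pi_3=I$. Let $M^0_{i,11}$ be the leading $h\times h$ block of $M_i^0$, and put
\[
M_i'=M_i^0+\frac1t\begin{pmatrix}0&0\\B_i-\Pi_1\Pi_2M^0_{i,11}&0\end{pmatrix},\qquad P_t=(\Pi_2\ \ t\Pi_3).
\]
The $M_i'$ sum to $I$, so they form a tuple in $\Omega$ for large $t$. Hence so do the $M_i:=P_tM_i'P_t^{-1}$. We have $\Pi_1P_t=(\Pi_1\Pi_2\ \ tI)$ and $P_t^{-1}\Pi_2=\col(I,0)$. Since $M_i^0$ is diagonal, $\Pi_1M_i\Pi_2=B_i$, as claimed.

For $i<N$, solve \eqref{syl} with $R=K_iC_i$ and $M=M_i$. Define $\Gamma_N$ and $V_N$ by the two sums in \eqref{split}. By linearity, all of \eqref{split} holds.

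Finally, take a solution $(\Gamma,V,M)$ for $R=0$ with $\Gamma$ invertible. Add $\epsilon$ times this triple to $(\Gamma_i,V_i,M_i)$ for $i<N$, and subtract $(N-1)\epsilon$ times it for $i=N$. This preserves \eqref{split}. Each $\det\Gamma_i$ becomes a nonzero polynomial in $\epsilon$. For small $\epsilon\neq0$, all $\Gamma_i$ are therefore invertible and the weights remain in $\Omega$.
\end{IEEEproof}

\begin{thm}\label{thm:n}
Let $(C,A)$ be detectable. Let $S\in\R^{k\times n}$ be such that $\ker S\subset\ker H$ and $(S,A)$ is balanced, and let $\nu(\G)\ge k$. For every $\gamma>NJ_c$, respectively $\gamma>\sqrt N\gamma_c$, Problem~\ref{p1}, respectively Problem~\ref{p2}, has a solution
\begin{equation}\label{fB}
\dot w_i=Aw_i+G_i(y_i-C_iw_i)+U_iu_i
\end{equation}
of order $n$, with $u_i$ as in \eqref{u}. It is obtained as follows.
\begin{enumerate}
\item Choose $K$ as in Theorem~\ref{thm:main}, with $(S,A_K)$ balanced.
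\item Take $\Lambda^0$ from Lemma~\ref{lem:net}, and $\Lambda,M_i,\Gamma_i$ from Lemma~\ref{lem:split}.
\item Apply Lemma~\ref{lem:U} to $(S,A_K)$, obtaining $\hat U$.
\item Put $G_i=\Gamma_i^{-1}K_i$ and $U_i=\Gamma_i^{-1}\hat UM_i$, and take $\kappa$ sufficiently large.
\end{enumerate}
For generic $(A,H)$ one may take $S=H$, and then $k=m=p$.
\end{thm}
\begin{IEEEproof}
The pair $(S,A_K)$ is balanced for $K=0$, hence for generic $K$. The gains allowed in step 1 of Theorem~\ref{thm:main} form a nonempty open set, so step 1 is possible.

From $S\Gamma_i=M_iS$ we get $SU_i=I$. Thus Lemma~\ref{lem:hg} applies to the error system with $\phi_i=Se_i$. By \eqref{split}, the variables $\varepsilon_i:=\Gamma_ie_i$ satisfy
\[
\dot\varepsilon_i=A_K\varepsilon_i+V_i\phi_i+(\Gamma_iE-K_iD_i)d-\hat UM_iu_i,\qquad S\varepsilon_i=M_i\phi_i .
\]
Impose \eqref{red} and sum over $i$. Then $\varepsilon:=\sum_i\varepsilon_i$ satisfies \eqref{cen}, and $S\varepsilon=Se_i$ for each $i$. Hence $He_i=H\varepsilon$, and the reduced transfer matrix from $d$ to $He_i$ is $T_K$.

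For $d=0$, on the invariant subspace $\varepsilon=0$, all $\phi_i$ and $S\varepsilon_i$ vanish. This forces $M_iu_i=SA_K\varepsilon_i$, so $\dot\varepsilon_i=(I-\hat US)A_K\varepsilon_i$ on $\ker S$. The reduced system is therefore stable, and Lemma~\ref{lem:hg} completes the proof.
\end{IEEEproof}

\begin{cor}\label{cor}
Let $(C,A)$ be detectable and let the $a_{ij}$ be the weights of any strongly connected directed graph. Within the class \eqref{jtc}, Problem~\ref{p1} is solvable if and only if $\gamma>NJ_c$, and Problem~\ref{p2} if and only if $\gamma>\sqrt N\gamma_c$. If $(H,A)$ is balanced, one can take $F_i=\tilde F_iH$ with $\tilde F_i\in\R^{n\times p}$, so that only the output estimates $\zeta_i$ are exchanged.
\end{cor}
\begin{IEEEproof}
Necessity is Lemma~\ref{lem:low}. For sufficiency, follow Theorem~\ref{thm:n} with $\Lambda^0=L\otimes I_k$, a stable coupling with weights $\theta_iI_k$. Then \eqref{form} becomes $\bd(Z_i)(L\otimes I_k)$, and \eqref{fB} is \eqref{jtc} with $F_i=\kappa U_iZ_iS$. Take $S=H$ if $(H,A)$ is balanced, and $S=I_n$ otherwise.
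\end{IEEEproof}

In particular, the corollary covers every tolerance that the designs of \cite{JTC} achieve.

\subsection{Necessity of the Cut Condition}
Let $i\in X\subsetneq\mathcal V$, and let $W_{i,X}$ consist of the block columns of $W_i$ that belong to the nodes outside $X$. The nodes in $X$ form an LTI system driven by their own measurements and by $c(X)$ scalar signals. So $W_{i,X}$ factors through $c(X)$ signals, and its minors of larger order vanish identically. For a convergent filter this gives
\begin{equation}\label{rk}
\rank W_{i,X}(\lambda)\le c(X)\qquad\text{whenever }\operatorname{Re}\lambda\ge0 .
\end{equation}

\begin{thm}\label{thm:iff}
Fix $A$, $H$ and $\G$. The following are equivalent.
\begin{enumerate}
\item $\nu(\G)\ge m$.
\item For all $E,C_i,D_i$ with $(C,A)$ detectable, Problem~\ref{p2} is solvable for every $\gamma>\sqrt N\gamma_c$.
\end{enumerate}
If $(H,A)$ has no unobservable eigenvalue on the imaginary axis, they are also equivalent to:
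\begin{enumerate}\setcounter{enumi}{2}
\item For all $E,C_i,D_i$ with $(C,A)$ detectable, Problem~\ref{p1} is solvable for every $\gamma>NJ_c$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, statement 1 implies the other two. Conversely, let $X$ be a nonempty proper set with $c(X)<m$, and pick $i\in X$ and $j\notin X$. Take $E=I_n$, $D=0$, $C_j=I_n$, and $C_l=0$ for $l\ne j$. The gain $K_j=A+tI$ gives $T_K=H/(s+t)$. Letting $t\to\infty$ shows that $J_c=\gamma_c=0$.

Consider any convergent filter, and let $W$ be its transfer matrix from $y_j$ to $w_i$. By \eqref{id},
\[
W=I-\Delta_i(sI-A),\qquad T_i=H\Delta_i .
\]
Let $\lambda$ attain the maximum in \eqref{m}. Since $\Delta_i$ is stable, $W(\lambda)$ fixes every vector in $\ker(\lambda I-A)$. So $\im W(\lambda)$ contains a $\mu$-dimensional subspace of $\ker H$. By \eqref{rk},
\[
\rank HW(\lambda)\le c(X)-\mu<p .
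\]
Consequently
\[
\|T_i(\lambda)\|\,\|\lambda I-A\|\ge\|H-HW(\lambda)\|\ge\sigma_p(H)>0 .
\]
As $\|T\|_\infty\ge\|T_i(\lambda)\|$, Problem~\ref{p2} has no solution for small $\gamma>0$. Under the additional assumption we can take $\operatorname{Re}\lambda>0$. The Cauchy--Schwarz inequality for the impulse response then gives $\|T\|_2^2\ge2\operatorname{Re}\lambda\,\|T_i(\lambda)\|^2$. So Problem~\ref{p1} has no solution for small $\gamma>0$ either.
\end{IEEEproof}

In this proof the centralized values are zero, so the loss below the cut condition is not bounded by any factor. The next theorem treats a given plant with noisy sensors.

\begin{thm}\label{thm:gap}
Suppose that $DD^\top>0$ and that the equations
\[
AY+YA^\top+EE^\top=KDD^\top K^\top,\qquad K=(YC^\top+ED^\top)(DD^\top)^{-1}
\]
have a solution $Y=Y^\top$ with $K\in\mathcal K$. Put $\Psi=(sI-A_K)^{-1}$ and $c_0=\|(DD^\top)^{-1/2}(I-C\Psi K)\|_\infty$. For $\emptyset\ne X\subsetneq\mathcal V$, let $W_X$ be the block row formed by the $H\Psi K_j$ with $j\notin X$. Then every convergent distributed filter on $\G$ satisfies
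\begin{equation}\label{gap}
\|T\|_2^2\ge NJ_c+\frac{|X|}{2\pi c_0^2}\int_{-\infty}^{\infty}\sum_{l>c(X)}\sigma_l\big(W_X(\mathrm i\omega)\big)^2\,d\omega .
\end{equation}
Suppose in addition that $(H,A)$ is detectable and that every $H\Psi K_j$ has normal rank $p$. Then, for this plant, Problem~\ref{p1} is solvable for all $\gamma>NJ_c$ if and only if $\nu(\G)\ge p$.
\end{thm}
\begin{IEEEproof}
Assume $\|T\|_2<\infty$. Put $B=E-KD$, $\Theta=D+C\Psi B$ and $Q_i=H(\Delta_iK-W_i)$, which is stable. From \eqref{id} we get $H\Delta_i=(H+Q_iC)\Psi$, and therefore
\begin{equation}\label{you}
T_i=T_K+Q_i\Theta,\qquad H\Psi K-HW_i=Q_i(I-C\Psi K).
\end{equation}
Since $T_i(\infty)=0$ and $D$ has full row rank, $Q_i$ is strictly proper.

The Riccati equation gives $A_KY+YA_K^\top+BB^\top=0$ and $YC^\top+BD^\top=0$. On the imaginary axis the first identity yields $\Psi BB^\top\Psi^*=\Psi Y+Y\Psi^*$. Together with the second, it follows that
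\[
\Psi B\Theta^*=Y\Psi^*C^\top,\qquad \Theta\Theta^*=DD^\top .
\]
Thus $T_K(Q_i\Theta)^*=HY(Q_iC\Psi)^*$. Its integral over the imaginary axis vanishes, because $Q_iC\Psi$ is stable and of order $s^{-2}$ at infinity. By \eqref{you},
\[
\|T_i\|_2^2=\|T_K\|_2^2+\|Q_i(DD^\top)^{1/2}\|_2^2\ge J_c+c_0^{-2}\|H\Psi K-HW_i\|_2^2 .
\]
For $i\in X$ the last norm is at least $\|W_X-HW_{i,X}\|_2$. Apply \eqref{rk} and the Eckart--Young theorem at each frequency, and sum over $i$. This proves \eqref{gap}.

Under the additional assumptions, the integral is positive whenever $c(X)<p$. If $\nu(\G)\ge p$, Theorem~\ref{thm:main} applies with $m=p$.
\end{IEEEproof}

\begin{rem}
In the class \eqref{jtc}, the other nodes act on node $i$ only through $F_i$. So \eqref{rk} holds for $X=\{i\}$ with $\rank F_i$ in place of $c(X)$, and both lower bounds apply. The rank $p$ in Corollary~\ref{cor} therefore cannot be lowered in general, even at a single node. Note also that $\nu(\G)\ge m$ requires $Nm$ channels in total, and that a directed ring with $m$ channels per link has exactly this number.
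\end{rem}

\section{Examples}\label{sec:ex}
We first return to the four-node example of \cite{JTC}, in which $C=I_4$,
\[
A=\begin{pmatrix}0&1&0&0\\-1&0&0&0\\0&0&0&2\\0&0&-2&0\end{pmatrix},\quad
E=\frac1{10}\begin{pmatrix}1\\1\\0\\1\end{pmatrix},\quad
D=\frac1{10}\begin{pmatrix}1\\0\\1\\1\end{pmatrix},
\]
and $z=\col(x_1,2x_2,x_4)$. The design given there is certified for $\Ht$ tolerances $\gamma>1.3717$ and uses coupling gains of rank four. For
\[
K=A+I_4+\col(0,2,-3,2)\,(1\ \ 0\ \ 0\ \ 0)
\]
we have $KD=E$, and all eigenvalues of $A_K$ equal $-1$. Thus $J_c=\gamma_c=0$. Since $\rank\col(H,HA)=4$, the pair $(H,A)$ is balanced. By Corollary~\ref{cor}, both problems are solvable in the class \eqref{jtc} for every $\gamma>0$, with coupling gains of rank three. For the observable output $z=x_1+x_3$, rank one suffices.

The second example shows why a channel must be allowed to mix coordinates. Take four nodes, indexed modulo $4$, with one channel $i-1\to i$ and one channel $i-2\to i$ for each $i$. Then $\nu(\G)=2$. Running two scalar consensus protocols separately would require two arc-disjoint strongly connected spanning subgraphs. With eight arcs both would be Hamiltonian cycles, but the network has only one such cycle.

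Let $R$ be the planar rotation by $\pi/4$, and let $P_i$ be the orthogonal projection onto the line spanned by $R^i\col(1,0)$. Consider the $2$-coupling
\[
(\Lambda\phi)_i=P_i(\phi_i-\phi_{i-1})+P_{i+2}(\phi_i-\phi_{i-2}).
\]
A direct computation gives
\[
\det(sI+\Lambda)=s^2\big(s^2+3s+\tfrac52\big)\big(s^4+5s^3+\tfrac{21}2s^2+10s+4\big),
\]
so $\Lambda$ is stable by the Routh--Hurwitz test. Its weights are the invertible matrices
\[
M_i=\frac1{10}R^i\begin{pmatrix}3&1\\1&2\end{pmatrix}R^{-i}.
\]
With this coupling, the filter \eqref{fA} approaches centralized performance for every plant with $p=2$ for which $(C,A)$ and $(H,A)$ are detectable. It uses eight scalar signals, whatever the order of the plant.

\section{Conclusion}\label{sec:con}
For jointly detectable plants, LTI distributed filters approach the centralized $\Ht$ and $\Hi$ performance as soon as every cut contains $m$ scalar channels. As a condition for all sensors and disturbances, this is also necessary in the $\Hi$ case. It is necessary in the $\Ht$ case when $(H,A)$ has no unobservable eigenvalue on the imaginary axis. Our gains are computed centrally, and the coupling gain may have to be large when the tolerance is close to its threshold. We leave open whether order $n$ suffices at the minimum cut for plants that are not balanced, and which networks suffice for a fixed plant whose Kalman filter has rank-deficient block columns.

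\begin{thebibliography}{99}
\bibitem{JTC} J. Jiao, H. L. Trentelman, and M. K. Camlibel, ``$\Ht$ and $\Hi$ suboptimal distributed filter design for linear systems,'' arXiv:2002.02830, 2020.
\bibitem{PM} S. Park and N. C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{WM} L. Wang and A. S. Morse, ``A distributed observer for a time-invariant linear system,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{Han} W. Han, H. L. Trentelman, Z. Wang, and Y. Shen, ``A simple approach to distributed observer design for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{MS} A. Mitra and S. Sundaram, ``Distributed functional observers for LTI systems,'' arXiv:1705.10891, 2017.
\bibitem{LS} J. G. Lee and H. Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol. 117, 2020.
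\bibitem{Zhu} J. Zhu, Y. Lin, J. Liu, and A. S. Morse, ``Reaching a consensus with limited information,'' arXiv:2204.00199, 2022.
\bibitem{KSW} J. Kim, H. Shim, and J. Wu, ``On distributed optimal Kalman--Bucy filtering by averaging dynamics of heterogeneous agents,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.
\bibitem{Bat} S. Battilotti, F. Cacace, M. d'Angelo, and A. Germani, ``Asymptotically optimal consensus-based distributed filtering of continuous-time linear systems,'' \emph{Automatica}, vol. 122, 2020.
\bibitem{PAS} I. Perez-Salesa, R. Aldana-L\'opez, and C. Sag\"u\'es, ``A note on optimal distributed state estimation for linear time-varying systems,'' arXiv:2510.18712, 2025.
\bibitem{Yan1} J. Yan, X. Yang, Y. Mo, and K. You, ``A distributed implementation of steady-state Kalman filter,'' arXiv:2101.10689, 2021.
\bibitem{Yan2} J. Yan, Y. Mo, and H. Ishii, ``A framework for distributed estimation with limited information and event-based communications,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.
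\bibitem{PS} S. Y. Park and A. Sahai, ``Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence,'' arXiv:1308.5045, 2013.
\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
\bibitem{RDS} B. K. Rai, B. K. Dey, and S. Shenvi, ``Some bounds on the capacity of communicating the sum of sources,'' arXiv:0907.2090, 2009.
\bibitem{ZS} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482, 2026.
\bibitem{Edm} J. Edmonds, ``Edge-disjoint branchings,'' in \emph{Combinatorial Algorithms}, R. Rustin, Ed. Algorithmics Press, 1973.
\bibitem{FF} M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 54, 1958.
\bibitem{Bru} P. Brunovsk\'y, ``A classification of linear controllable systems,'' \emph{Kybernetika}, vol. 6, 1970.
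\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{KPR} P. P. Khargonekar, I. R. Petersen, and M. A. Rotea, ``$H_\infty$-optimal control with state-feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 33, 1988.
\end{thebibliography}

\end{document}
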